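# Online learning in MDPs with side information at every step, without a model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning along a single trajectory of a Markov decision process (MDP) whose rewards and transitions change arbitrarily, with new side information shown in every round. Abbasi-Yadkori and Neu (2014) asked whether consistency is possible when an oblivious adversary chooses this information. We show that it is possible with no model of the dynamics, no resets and no mixing assumption. It suffices that one of $N$ hypotheses can compute the relative action values of its own policy *in hindsight*. If these values are bounded by $D$ and available within $D$ rounds, the regret against that policy after $T$ rounds is $\widetilde O(D\sqrt{SAT\log N})$, for $S$ states and $A$ actions. This is optimal up to logarithmic factors.

## 1 Introduction

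Abbasi-Yadkori and Neu (2014) studied MDPs in which a side information vector, such as a patient's test results, determines the rewards and transitions of one episode. They closed with a harder problem, in which there are no episodes and an adversary supplies new side information after every transition.

For example, consider the daily management of a chronic illness. The effect of today's treatment depends on the weather and on the patient's schedule, and the patient is never reset. The value of an action now depends on side information that has not yet arrived.

One could model the entire transition kernel as a function of the side information. This asks for correct predictions of many things that are irrelevant to the decision. One could instead treat candidate policies as black boxes. Then the regret is exponential in the horizon even when there are episodes (Tian et al., 2021).

We take a third route. Although the value of today's action cannot be known today, it may be a simple function of the side information of the coming week. Such *hindsight critics* are used in practice to reduce variance (Mao et al., 2019; see also Sinclair et al., 2023). We prove that a class containing a correct hindsight critic for a single policy suffices to compete with that policy at the minimax rate (Theorems 1 and 3). Nothing is assumed about the other policies, and their critics may be deliberately misleading.

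As a special case we obtain $\sqrt T$ regret in the generalized linear model of Abbasi-Yadkori and Neu with side information at every step (Corollary 1). When the side information is random and can be forecast, hindsight is unnecessary and we compete with the optimal controller (Theorem 2). The results are statistical: our algorithm enumerates the hypotheses.

## 2 Background

The state space $\mathcal S$ and action space $\mathcal A$ are countable, and $S,A$ denote their sizes when finite. We write $\langle p,y\rangle=\sum_f p(f)y(f)$, multiply vectors entrywise, and let $\widetilde O$ hide logarithmic factors.

An *environment* consists of an initial state $s_1$, side information $x_1,\dots,x_T$, and kernels $P_1,\dots,P_T$. Here $P_t(\cdot|s,a)$ is the joint law of a reward in $[0,1]$ and a next state. A *policy* $\pi$ selects in round $t$ a map $\pi_t:\mathcal S\to\mathcal A$ as a function of $x_{1:t}$. Its value is $W(\pi)=\mathbb E^\pi\sum_{t=1}^T r_t$, and its *span* is
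$$
\operatorname{sp}(\pi)=\max_{t\le u}\ \sup_{s,s'}\left(\mathbb E^\pi\Big[\sum_{j=t}^u r_j\,\Big|\,s_t=s\Big]-\mathbb E^\pi\Big[\sum_{j=t}^u r_j\,\Big|\,s_t=s'\Big]\right).
$$

Some restriction on the span is needed, and it is not enough that each $P_t$ be unichain. Take $\mathcal S=\mathcal A=\mathbb Z_3$. Let $s_2=a_1$ with probability $1/2$, and let $s_2$ be uniform otherwise. From then on let $s_{t+1}=s_t+1$ and $r_t=\mathbb I\{s_t=a^*+t-2\}$, where $a^*$ is uniform and is first revealed in $x_2$. Every kernel is irreducible under every policy. Yet playing $a^*$ earns $2/3$ per round, while every learner earns $1/3$.

## 3 The learning problem

An adversary fixes the environment in advance. In round $t$ the learner sees $x_t$ and $s_t$, chooses $a_t$, and observes $(r_t,s_{t+1})\sim P_t(\cdot|s_t,a_t)$. It never sees the kernels. Its regret against $\pi$ is
$$
\mathfrak R_T(\pi)=W(\pi)-\mathbb E\sum_{t=1}^T r_t .
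$$

The learner knows a range $D\ge1$, an integer delay $w\ge1$, and a class $\mathcal F$ of $N\ge2$ hypotheses. A *hypothesis* $f$ consists of:

- a policy $\pi^f$;
- *claimed rewards* $\rho^f_t\in[0,1]$;
- for each $u\le T$, an *edition* of a critic, made of functions $Q^{f,u}_t:\mathcal S\times\mathcal A\to[-D,D]$ for $t\le u$ and a terminal function $V^{f,u}_{u+1}:\mathcal S\to[-D,D]$.

The claim $\rho^f_u$ and edition $u$ must be computable from the side information up to round $u+w$. Editions allow a hypothesis to revise its view of earlier rounds, but it may also use one critic throughout.

For $t\le u$ put $V^{f,u}_t(s)=Q^{f,u}_t(s,\pi^f_t(s))$. The *residual* of $f$ on a transition $z=(s,a,r,s')$ is
$$
\delta^u_t(f;z)=r+V^{f,u}_{t+1}(s')-Q^{f,u}_t(s,a)-\rho^f_t\ \in[-3D,3D].
$$
The *Bellman error* of $f$ in round $t$ is
$$
\varepsilon_t(f)=\max_{u\ge t}\ \sup_{s,a}\ \big|\mathbb E_{(r,s')\sim P_t(\cdot|s,a)}\,\delta^u_t(f;z)\big| .
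$$
Finally, let $\mathcal U^u_t\subseteq\mathbb R^{\mathcal F}$ be the linear span of the vectors $\delta^u_t(\cdot\,;z)$ over all $z$. It depends only on the side information. In a finite MDP its dimension is at most $SA+S+1$, whatever the class.

## 4 Algorithm

The algorithm keeps weights on the hypotheses and raises them in proportion to the claimed rewards. False claims are punished through bets on the residuals. The hypothesis being followed may have negligible weight, so its residual must be charged to the whole population.

**Stakes.** Let $p$ be a positive distribution on $\mathcal F$ and let $\mathcal U\subseteq\mathbb R^{\mathcal F}$ be a subspace. A *stake vector* for $g\in\mathcal F$ is a vector $K\in\mathbb R^{\mathcal F}$ with
$$
\langle p,Ky\rangle=y(g)\qquad\text{for all }y\in\mathcal U. \tag{1}
$$
The *price* $\kappa(g)$ is the least positive integer for which some stake vector satisfies
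$$
\max_f|K(f)|\le\kappa(g),\qquad\langle p,K^2\rangle\le\kappa(g). \tag{2}
$$
It is finite, since $K=\mathbb I_{\{g\}}/p(g)$ satisfies (1). We always use the solution of (1)–(2) that minimizes $\langle p,K^2\rangle$.

Following a high-priced hypothesis for long would require bets larger than the weights. On the other hand, each change of policy can cost order $D$. The algorithm therefore leaves a hypothesis at a rate governed by its recent prices. It also returns to such hypotheses often enough to keep the sampling distribution exactly right.

**Blocks.** Given an integer $k\le T$, set
$$
\ell=\lceil\log_2T\rceil+1,\qquad \lambda=\frac{2wd\ell^2}{k},\qquad m=\Big\lfloor\frac1{16\lambda}\Big\rfloor,\qquad \eta=\frac1{640Dk\ell^2},
$$
where $d\ge1$ bounds the dimensions of the spaces $\mathcal U^u_t$. Time is divided into blocks of $m+1$ *stages* of $w$ rounds each.

Fix a block that starts with weights $p$. Let $I_j$ be the set of rounds of its $j$th stage, and let $u_j=\max I_j$. Write $\kappa^u_t$ for the price with respect to $p$ and $\mathcal U^u_t$. For $i\le j\le m$ define
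$$
R_j(f)=\sum_{t\in I_j}\rho^f_t,\qquad
c_{i,j}(f)=\min\Big\{1,\frac1k\sum_{t\in I_i}\kappa^{u_j}_t(f)\Big\},\qquad
h_j(f)=\max_{1\le a\le j}\frac{\sum_{i=a}^jc_{i,j}(f)}{j-a+1},
$$
and put $h_0=0$. These quantities are known at the end of stage $j+1$. Let
$$
q_j\propto p\exp\Big(\eta\sum_{i\le j-2}R_i\Big),\qquad
\nu_j=\frac{q_j-(1-3\lambda)\,q_{j-1}\big(1-h_{j-2}+\langle q_{j-1},h_{j-2}\rangle\big)}{3\lambda}.
$$

**Settlement.** Let $F_j$ be the hypothesis followed in stage $j$. A *schedule* is a partition of $\{1,\dots,m\}$ into intervals $[a,b]$ on each of which $F_j$ is constant. Its cost is
$$
\sum_{[a,b]}\Big(1+\sum_{i=a}^bc_{i,b}(F_b)\Big).
$$
Choose a schedule of least cost $\Gamma$, breaking ties by a fixed rule.

If $\Gamma>16\ell^2$, no stage is *settled*. Otherwise, stage $i\in[a,b]$ is settled if $c_{i,b}(F_b)<1$. For a round $t$ of such a stage, let $K_t$ and $\kappa_t$ be the stake vector and price of $F_b$ with respect to $p$ and $\mathcal U^{u_b}_t$. Let $\delta_t(f)$ be the residual of edition $u_b$ on the observed transition. Define
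$$
X=\sum_{t\text{ settled}}K_t\delta_t,\qquad Y=\sum_{t\text{ settled}}K_t^2,\qquad
p^+\propto q_{m+2}+p\,\big(\eta X+150\eta^2D^2Y\big). \tag{3}
$$

> **Algorithm 1.** Start with uniform $p$. For each complete block:
>
> 1. Draw $F_1\sim p$ and follow its policy in stage 1.
> 2. For $j=2,\dots,m$, choose $F_j$ as below and follow its policy in stage $j$.
>    - With probability $3\lambda$, *recall*: draw $F_j\sim\nu_j$.
>    - Failing that, with probability $h_{j-2}(F_{j-1})$, *escape*: draw $F_j\sim q_{j-1}$.
>    - Otherwise keep $F_j=F_{j-1}$.
> 3. Act arbitrarily in stage $m+1$, then replace $p$ by $p^+$.
>
> Act arbitrarily in any remaining rounds.

Several ingredients have precedents. Testing hypotheses by signed residuals follows Jiang et al. (2017), and favoring large claims follows Zhang (2022). Identity (1) is related to the estimators used in linear bandits (Dani et al., 2007). The linear update is in the style of Cesa-Bianchi et al. (2007). Step 2 extends the shrinking dartboard of Geulen et al. (2010).

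## 5 Analysis

We make two assumptions, with $d$ and $\Lambda$ known to the learner.

**Assumption 1.** $\dim\mathcal U^u_t\le d$ for all $t\le u$.

**Assumption 2.** The hypothesis $f^*\in\mathcal F$ satisfies $\log N+2D^{-2}\sum_t\varepsilon_t(f^*)^2\le\Lambda$.

In a finite MDP the first assumption holds automatically with $d=SA+S+1$. If $f^*$ has no Bellman error, the second holds with $\Lambda=\log N$.

**Theorem 1.** *Under Assumptions 1 and 2, let $T\ge2$ and*
$$
B=\ell^{5/2}\sqrt{D(D+w)\,d\,T\Lambda}.
$$
*Algorithm 1 with $k=\lceil B/(D\ell^2\Lambda)\rceil$ satisfies $\mathfrak R_T(\pi^{f^*})\le1600\,B$.*

If $B\ge T/32$, the bound holds for arbitrary play, so assume $B<T/32$. Then $\Lambda<T$ and $1\le B/(D\ell^2\Lambda)\le B$. Consequently $k\le T$ and $\lambda\le2B/(\ell T)\le1/16$. We will also use
$$
1\le m\le T,\qquad m\lambda\le\tfrac1{16},\qquad\eta w\le\lambda .
$$
Since $0\le R_j\le w$, these imply, entrywise,
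$$
p/2\le q_j\le2p,\qquad e^{-\eta w}q_j\le q_{j+1}\le e^{\eta w}q_j. \tag{4}
$$

The proof rests on five lemmas. The first shows that few hypotheses are expensive. It uses the leave-one-out argument for leverage scores (see Cohen et al., 2015).

**Lemma 1.** *If $\dim\mathcal U\le d$, then $p\{g:\kappa(g)>i\}\le2d/(i+1)$ for every integer $i\ge0$.*

*Proof.* The case $i=0$ is trivial. Otherwise draw $g_0,\dots,g_i$ independently from $p$. Let $\Phi$ be the orthogonal projection of $\mathbb R^{i+1}$ onto $\{(y(g_0),\dots,y(g_i)):y\in\mathcal U\}$, and put $\theta(g)=\mathbb E[\Phi_{00}\mid g_0=g]$.

By exchangeability, $\langle p,\theta\rangle=\mathbb E\operatorname{tr}\Phi/(i+1)\le d/(i+1)$. By Markov's inequality it suffices to prove $\kappa(g)\le i$ whenever $\theta(g)\le1/2$. For such $g$ set
$$
K(f)=\frac{i}{1-\theta(g)}\,\mathbb E[\Phi_{01}\mid g_0=g,\ g_1=f].
$$
Every $y\in\mathcal U$ satisfies $(1-\Phi_{00})y(g_0)=\sum_{j\ge1}\Phi_{0j}y(g_j)$. Taking expectations given $g_0=g$ proves (1).

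Since $\Phi$ is a projection, $\sum_{j\ge1}\Phi_{0j}^2=\Phi_{00}(1-\Phi_{00})\le1/4$. Hence $|K|\le i$. By Jensen's inequality and exchangeability, $\langle p,K^2\rangle\le4i^2\,\mathbb E[\Phi_{01}^2\mid g_0=g]\le i$. ∎

In the next four lemmas we fix a complete block and condition on the history before it. Given this history, the sequence $(F_j)$ depends only on the side information and the learner's coins. It does not depend on the trajectory within the block.

**Lemma 2.** *For $j\le m$ we have $\langle p,h_j\rangle\le\lambda$ and $F_j\sim q_j$. Each $\nu_j$ used by the algorithm is a probability distribution.*

*Proof.* Lemma 1 gives
$$
\langle p,\min\{\kappa^u_t,k\}\rangle\le\sum_{i=0}^{k-1}\frac{2d}{i+1}\le2d\ell .
$$
Thus $\langle p,c_{i,j}\rangle\le2wd\ell/k$. Since $h_j\le\sum_{i\le j}c_{i,j}/(j-i+1)$, we obtain $\langle p,h_j\rangle\le2wd\ell^2/k=\lambda$.

By (4), $\langle q_{j-1},h_{j-2}\rangle\le2\lambda$. The vector subtracted from $q_j$ in the definition of $\nu_j$ is therefore at most
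$$
(1-3\lambda)(1+2\lambda)q_{j-1}\le e^{-\lambda}q_{j-1}\le q_j .
$$
Its entries sum to $1-3\lambda$, so $\nu_j$ is a distribution. If $F_{j-1}\sim q_{j-1}$, the subtracted vector lists the probabilities that there is no recall and $F_j=f$. Adding $3\lambda\nu_j$ gives $F_j\sim q_j$, and the claim follows by induction from $q_1=p$. ∎

**Lemma 3.** *$\mathbb E\,\Gamma\le2\ell$ and $\mathbb P(\Gamma>16\ell^2)\le1/T$.*

*Proof.* Let $J$ count the redraws (recalls and escapes) in the block, and let $H=\sum_{j=1}^mh_j(F_j)$. We first show that
$$
\Gamma\le\ell\,(1+J+2H). \tag{5}
$$

Consider an interval $[a,b]$ of $n$ stages on which $F_j=g$, and let $H_0=\sum_{j=a}^bh_j(g)$. Among its last $\lceil n/2\rceil$ stages there is a $j$ with $h_j(g)\le2H_0/n$. By the definition of $h_j$, the piece $[a,j]$ costs at most $1+2H_0$. Fewer than $n/2$ stages remain, so repeating the argument covers $[a,b]$ with at most $\ell$ such pieces. There are at most $J+1$ maximal intervals with constant $F_j$, which proves (5).

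By Lemma 2 and (4), $\mathbb EJ\le5m\lambda\le5/16$ and $\mathbb EH\le2m\lambda\le1/8$. This proves the first claim.

For the second, start from any stage and any current hypothesis. The probability of a later recall in the block is at most $3m\lambda$. An escape draws from a law bounded by $2p$, so the probability that the next two redraws are both escapes is at most $\sum_j\langle2p,h_j\rangle\le2m\lambda$. Two further redraws thus occur with probability less than $1/2$. By the Markov property, $\mathbb P(J\ge2\ell)\le2^{-\ell}$.

Next let $H'=\sum_{j=2}^mh_{j-2}(F_{j-1})$. Given the past, a redraw at stage $j$ has probability at least $h=h_{j-2}(F_{j-1})$. Since $1-h/2\le e^{-h/2}$, successive conditioning gives $\mathbb E[e^{H'/2}2^{-J}]\le1$. So $H'\le2(J+\ell)\log2$ except with probability $2^{-\ell}$.

Finally, $H\le H'+J+2$, because $0\le h_j\le1$ and $F_{j+1}=F_j$ unless there is a redraw. With probability at least $1-2^{1-\ell}\ge1-1/T$, we therefore have $J\le2\ell-1$ and $H\le6.2\ell+1$. As $\ell\ge2$, (5) gives $\Gamma\le16\ell^2$. ∎

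By the definition of settled stages,
$$
\sum_{t\text{ settled}}\kappa_t\le16k\ell^2,\qquad\text{and hence}\qquad\eta D\sum_{t\text{ settled}}|K_t(f)|\le\frac1{40}\quad\text{for all }f. \tag{6}
$$
Put $\beta=p/q_{m+2}\le2$, $y=\beta\eta X$ and $v=150\beta\eta^2D^2Y$. The update (3) reads $p^+\propto q_{m+2}(1+y+v)$. By (6), $|y|\le3/20$ and $0\le v\le1/4$. In particular, the weights stay positive.

The next lemma says that an accurate hypothesis loses little by betting. Write $\varepsilon_t=\varepsilon_t(f^*)$.

**Lemma 4.** *$\mathbb E\log\big(1+y(f^*)+v(f^*)\big)\ge-2D^{-2}\sum_{t\in\text{block}}\varepsilon_t^2$.*

*Proof.* Evaluate all vectors at $f^*$ and condition also on $(F_j)$. This fixes the schedule and the stakes, and the trajectory still follows the kernels $P_t$.

Then $X$ is the sum of a martingale with second moment at most $9D^2Y$ and a drift bounded in absolute value by $\zeta=\sum_{t\text{ settled}}\varepsilon_t|K_t|$. Therefore
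$$
\mathbb EX\ge-\zeta,\qquad\mathbb EX^2\le18D^2Y+2\zeta^2 .
$$
Since $\varepsilon_t\le3D$, (6) gives $\eta\zeta\le3/40$.

Use $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, together with $v\le1/4$, to get $\log(1+y+v)\ge y-2y^2+v/2$. Using $\beta\le2$, we obtain
$$
\mathbb E\log(1+y+v)\ge\beta\big(-\eta\zeta-72\eta^2D^2Y-8\eta^2\zeta^2+75\eta^2D^2Y\big)\ge\beta\big(\eta^2D^2Y-2\eta\zeta\big).
$$
The claim follows from $2\eta\varepsilon_t|K_t|\le\eta^2D^2K_t^2+\varepsilon_t^2/D^2$. ∎

The last lemma says that the total weight grows only as fast as the learner earns reward. Let $G$ be the reward collected in stages $1,\dots,m$, and put
$$
Z=\Big\langle p,\exp\Big(\eta\sum_{j\le m}R_j\Big)\Big\rangle,\qquad Z'=1+\eta\langle p,X\rangle+150\eta^2D^2\langle p,Y\rangle .
$$
These are the normalizing constants of $q_{m+2}$ and $p^+$.

**Lemma 5.** *$\eta^{-1}\mathbb E\log(ZZ')\le\mathbb EG+7\ell(D+w)-w$.*

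*Proof.* We have $Z=\prod_{j=1}^m\langle q_{j+1},e^{\eta R_j}\rangle$. By $e^z-1\le ze^z$ and (4),
$$
\log\langle q_{j+1},e^{\eta R_j}\rangle\le\eta e^{2\eta w}\langle q_j,R_j\rangle\le\eta\langle q_j,R_j\rangle+3\eta^2w^2 .
$$
Since $F_j\sim q_j$ and $3m\eta w\le1$, this gives
$$
\eta^{-1}\log Z\le\mathbb E\sum_jR_j(F_j)+w .
$$
By (2) and (6), $\langle p,Y\rangle\le16k\ell^2$, so
$$
\eta^{-1}\log Z'\le\langle p,X\rangle+4D .
$$

By (1), $\langle p,X\rangle$ is the sum, over settled rounds, of the residual of the hypothesis being followed. Suppose $\Gamma\le16\ell^2$. Each interval of the schedule and each unsettled stage contributes one to $\Gamma$. Removing the unsettled stages thus leaves at most $\Gamma$ runs of consecutive rounds, each with a single hypothesis and a single edition.

Within a run the learner follows that hypothesis, so $Q_t(s_t,a_t)=V_t(s_t)$. The residuals telescope to at most $\sum_t(r_t-\rho_t)+2D$. Each unsettled stage carries a claim of at most $w$. Hence
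$$
\langle p,X\rangle+\sum_jR_j(F_j)\le G+(2D+w)\Gamma. \tag{7}
$$
If instead $\Gamma>16\ell^2$, the left side is at most $mw\le T$. By Lemma 3, its expectation is at most $\mathbb EG+2\ell(2D+w)+1$. Adding the bounds and using $\ell\ge2$ and $D\ge1$ completes the proof. ∎

*Proof of Theorem 1.* In each complete block,
$$
\log\frac{p^+(f^*)}{p(f^*)}=\eta\sum_{j\le m}R_j(f^*)+\log\big(1+y(f^*)+v(f^*)\big)-\log(ZZ').
$$
The left sides sum to at most $\log N$. There are at most $16\lambda T/w=32d\ell^2T/k$ complete blocks. The claims in the last stage of each are at most $w$, and fewer than $(m+1)w\le k$ rounds are left over. Lemmas 4 and 5 give
$$
\sum_t\rho^{f^*}_t-\mathbb E\sum_tr_t\le\frac{\log N+2D^{-2}\sum_t\varepsilon_t^2}{\eta}+\frac{224(D+w)d\ell^3T}{k}+k. \tag{8}
$$
With our choice of $k$, the three terms are at most $1280B$, $224B$ and $2B$.

It remains to compare the claims with the value of the policy. Telescoping the residuals of edition $T$ along a trajectory of $\pi^{f^*}$ yields
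$$
W(\pi^{f^*})\le\sum_t\rho^{f^*}_t+2D+\sum_t\varepsilon_t .
$$
Here $2D\le B$, and $\sum_t\varepsilon_t\le D\sqrt{T\Lambda}\le B$ by the Cauchy–Schwarz inequality. ∎

## 6 Special cases

**Model classes.** A *model* maps side information to transition probabilities and mean rewards. In the model of Abbasi-Yadkori and Neu these are $\sigma(\varphi(x)^\top\theta_{s',s,a})$ and $\sigma(\psi(x)^\top\vartheta_{s,a})$, with features of dimensions $n_P$ and $n_r$.

**Corollary 1.** *Let the MDP and the policy class $\Pi$ be finite. Suppose an unknown member of a finite model class $\mathcal M$ generates $P_t$ from $x_t$. Then, for every side information sequence and every $\pi\in\Pi$ with $\operatorname{sp}(\pi)\le D-2$, Algorithm 1 achieves*
$$
\mathfrak R_T(\pi)=\widetilde O\Big(D\sqrt{SAT\log(2|\Pi||\mathcal M|)}\Big).
$$
*In the generalized linear model with Lipschitz $\sigma$ and bounded features and parameters, the same holds with $\log|\mathcal M|$ replaced by $\widetilde O(SA(Sn_P+n_r))$.*

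*Proof.* Use one hypothesis for each policy–model pair, with $w=1$. Computing expectations in that model, let $\rho_t=\mathbb E^\pi r_t$, $V^u_{u+1}=0$ and
$$
Q^u_t(s,a)=\mathbb E^\pi\Big[\sum_{j=t}^u(r_j-\rho_j)\,\Big|\,s_t=s,\ a_t=a\Big],
$$
clipped to $[-D,D]$.

Before clipping, $V^u_t$ has mean zero under the policy's state distribution. So $|Q^u_t|$ is at most one plus the span of $\pi$ in that model. For the true model nothing is clipped and the Bellman errors vanish.

In the generalized linear case, take a net of the valid parameters that approximates mean rewards, and transition rows in $\ell_1$, to within $\xi=1/(4T^2)$. Its logarithmic size is as stated. For a net point this close to the truth, all expected reward sums change by at most $2T^2\xi=1/2$. The span grows by at most one, so again nothing is clipped. Also $\varepsilon_t\le2D\xi$, so we may take $\Lambda=\log N+1$. ∎

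**One critic instead of a model.** Suppose any $\tau$ consecutive transition matrices of $\pi$ contract total variation by a factor $1/2$. Take $w=1+\tau\ell$, $\rho_t=\mathbb E^\pi r_t$, and the single critic
$$
Q_t(s,a)=\sum_{j=t}^{\min\{t+w-1,\,T\}}\big(\mathbb E^\pi[r_j\mid s_t=s,a_t=a]-\rho_j\big).
$$
The term with index $j>t$ is at most $2^{-\lfloor(j-t-1)/\tau\rfloor}$ in absolute value. Hence $|Q_t|\le1+2\tau$. The Bellman error is the first omitted term, which is at most $1/T$.

If the class contains $\pi$ with these claims and this critic, the regret is $\widetilde O(\tau\sqrt{SAT\log N})$. The guarantee survives if the adversary replaces each $P_t(\cdot|s,a)$ by any other law with the same mean of $r+V_{t+1}(s')$. It may choose the replacement afresh in every round, with no trace in the side information. Such environments need not belong to any small model class.

**Episodes.** Consider $T'$ episodes with $L$ layers of $S$ states, with side information $x$ given at the start of each episode. All states of layer 0 act as the initial state $s_0$. Suppose only that one of $N$ functions $f(x,l,s,a)\in[0,L]$ is the optimal action-value function.

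Put $v=\max_af(x,0,s_0,a)$. In layer $l$, use the greedy policy, the claim $v/L$, and the critic $f-(L-l)v/L$. Theorem 1 with $D=L$ gives regret $\widetilde O(L\sqrt{LSAT'\log N})$ against the optimal policy.

**Large state spaces.** If, for each $t$ and $u$, the functions $Q^{f,u}_t$ and $V^{f,u}_{t+1}$ lie in linear spaces of dimensions $d_1$ and $d_2$ common to all $f$, then $d\le d_1+d_2+2$. The bound is then free of $S$ and $A$.

## 7 Random side information

Now let the MDP be finite, and let $x_1,\dots,x_{T+1}$ be an arbitrary random process with law $\mu$. It is independent of the learner's coins and of the transition noise. The kernel $P_t$ is an unknown function of $x_{1:t}$.

The learner holds a forecast $\hat\mu$ with $\mathrm{KL}(\mu\|\hat\mu)\le\Delta$, where $\Delta$ is known. For example, if $\mu$ is one of $n$ known laws, their uniform mixture has $\Delta=\log n$.

A hypothesis is *causal* if it has a single critic and $\rho_t,Q_t$ depend only on $x_{1:t}$. Call it *optimal* if its policy is greedy for $Q_t$ and
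$$
Q_t(s,a)+\rho_t=\mathbb E\big[r_t+V_{t+1}(s_{t+1})\mid x_{1:t},\,s_t=s,\,a_t=a\big]\qquad\text{for all }t\le T,\ s,\ a .
$$

**Theorem 2.** *If a class of $N$ causal hypotheses contains an optimal one, there is a learner whose expected total reward is within*
$$
O\Big(\ell^{5/2}D\sqrt{SAT(\log N+\Delta)}\Big)
$$
*of that of the best nonanticipating controller that knows $\mu$ and the kernels.*

*Proof.* Telescoping the optimality equation shows that no controller earns more than $\mathbb E\sum_t\rho^{f^*}_t+2D$.

Let $\hat V^f_t(s)$ be the mean of $V^f_{t+1}(s)$ under $x_{t+1}\sim\hat\mu(\cdot|x_{1:t})$. Run Algorithm 1 with $w=1$, $d=SA+S+1$ and $\Lambda=\log N+4\Delta$, replacing $V^f_{t+1}$ by $\hat V^f_t$ in the residuals. (The difference is an information-relaxation penalty in the sense of Brown et al., 2010.)

Let $\gamma_t$ be the total variation distance between the true and forecast conditional laws of $x_{t+1}$. Pinsker's inequality and the chain rule give $\mathbb E\sum_t\gamma_t^2\le\Delta/2$. Conditionally on the whole side information sequence, Lemmas 1–4 apply with $\varepsilon_t\le2D\gamma_t$.

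In Lemma 5 only the telescoping changes. Let $F$ be the hypothesis followed in round $t$, and put
$$
\xi_t=\hat V^F_t(s_{t+1})-V^F_{t+1}(s_{t+1})\in[-2D,2D].
$$
The right side of (7) gains the sum of $\xi_t$ over settled rounds. This is at most the sum over all $m$ active rounds, plus $2D$ for each unsettled one. By Lemma 3, the expected number of unsettled rounds is at most $2\ell+1$.

Now average over the side information. Given $x_{1:t}$, the pair $(F,s_{t+1})$ is independent of $x_{t+1}$, so $\mathbb E\xi_t\le2D\,\mathbb E\gamma_t$. Thus (8) holds in expectation, with a larger constant in its second term and the additional term $2D\,\mathbb E\sum_t\gamma_t\le D\sqrt{2T\Delta}$. Every term is $O(B)$. ∎

## 8 A lower bound

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds. Let $S\ge4$, $A\ge2$, $D\ge\log_2S$, $N\ge DSA$ and $T\ge3D$. There are at most $N$ environments, each with a hypothesis of zero Bellman error and delay $w=1$, such that every learner has regret at least*
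$$
c\min\Big\{T,\ D\sqrt{SAT\log N/\log(DSA)}\Big\}
$$
*against that hypothesis's policy in one of them. This holds even if the list of environments and all side information are known in advance.*

*Proof.* We combine the construction of Domingues et al. (2021) with the product argument of Agarwal et al. (2012).

We use the following fact, from the proof of Theorem 5.1 of Auer et al. (2002). For $n\ge2$ Bernoulli arms and $n'\ge1$ pulls, there is a $\gamma>0$ with this property. If a uniformly chosen arm has mean $1/2+\gamma$ and the others have mean $1/2$, every algorithm has expected regret $\Omega(\min\{n',\sqrt{nn'}\})$ against that arm.

Let $x_t=t$ and $L=\lfloor D\rfloor$. Let $n_0\ge S/8$ be the largest power of two with $2n_0+2\le S$. The states are *wait*, *good*, *bad*, and the nodes of a complete binary tree with $n_0$ leaves. The tree has depth at most $L-1$.

Time is divided into periods of $3L$ rounds, each of which starts in *wait*. The learner leaves for the root in a round of its choice among the first $L$, descends to a leaf of its choice, and takes an action there. These choices form $n=Ln_0A$ arms. The last action leads to *good* with probability equal to the mean of the arm, and to *bad* otherwise. The learner stays there until the period ends. Reward one is paid in *good* during the last $L$ rounds of the period, and no other reward is paid.

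Use $M=\min\{\lfloor\log N/\log n\rfloor,\lfloor T/(3L)\rfloor\}$ segments of $n'=\lfloor T/(3LM)\rfloor$ periods, with an independent special arm in each. Pay nothing afterwards. This gives $n^M\le N$ environments.

The hypothesis for an environment follows an optimal policy and claims its expected rewards. Its critic is the expected remaining reward in the period minus the remaining claims. This critic is bounded by $L$ and has no Bellman error.

Each period is one pull, with reward scaled by $L$. Since $n'\ge T/(6LM)$, the average regret over the environments is
$$
\Omega\big(LM\min\{n',\sqrt{nn'}\}\big)=\Omega\big(\min\{T,\sqrt{nLMT}\}\big).
$$
If $M=\lfloor T/(3L)\rfloor$, this is $\Omega(T)$. Otherwise, substitute $nL=\Omega(D^2SA)$ and $M\ge\log N/(2\log(DSA))$. ∎

## 9 Conclusions

In the range covered by Theorem 3, and for $w=O(D)$, the minimax regret with adversarial side information at every step is $\min\{T,D\sqrt{SAT\log N}\}$ up to logarithmic factors. The upper bound uses one correct critic, delivered late. The lower bound holds with a list of complete models and perfect foresight of the side information. Neither advantage improves the worst-case rate.

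The closest earlier result for a single trajectory is that of Abbasi-Yadkori et al. (2013). They obtain $\sqrt{T\log|\Pi|}$ regret when every kernel is revealed after its round and all policies mix uniformly. We remove both requirements, at the cost of the dimension factor. Without critics or revealed kernels the known results are negative. Regret grows exponentially with the horizon in episodic problems (Tian et al., 2021; Wang et al., 2026), and it is almost linear against stateful policies (Feige et al., 2014).

Regret bounds for contextual MDPs have mostly concerned one context per episode and a realizable model (Modi and Tewari, 2020; Levy et al., 2023, 2026). Our episodic special case has the rate that Levy et al. (2026) obtain for learning the dynamics from independent contexts. It needs neither independence nor a model, although their algorithm has the advantage of being oracle-efficient. Pla et al. (2026) treat contexts drawn independently at every step.

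Among value-based methods, Jiang et al. (2017) and Liu et al. (2025) assume low-rank structure that persists across episodes. Xie et al. (2023) assume Bellman completeness, and Mhammedi et al. (2024) use resets to visited states. We need low dimension only within each round, which every finite MDP has.

Several questions remain. We do not know the optimal dependence on delays $w\gg D$. We also do not give an efficient algorithm for large classes. The reduction from agnostic parity learning of Abbasi-Yadkori et al. (2013) makes a general one unlikely, but a short list of policies with linear critics may be tractable.

## References

- Y. Abbasi-Yadkori, P. Bartlett, V. Kanade, Y. Seldin, Cs. Szepesvári. Online learning in Markov decision processes with adversarially chosen transition probability distributions. *NIPS*, 2013.
- Y. Abbasi-Yadkori, G. Neu. Online learning in MDPs with side information. arXiv:1406.6812, 2014.
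- A. Agarwal, M. Dudík, S. Kale, J. Langford, R. Schapire. Contextual bandit learning with predictable rewards. *AISTATS*, 2012.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- D. Brown, J. Smith, P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 2010.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- V. Dani, T. Hayes, S. Kakade. The price of bandit information for online optimization. *NIPS*, 2007.
- O. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*, 2021.
- U. Feige, T. Koren, M. Tennenholtz. Chasing ghosts: competing with stateful policies. arXiv:1407.7635, 2014.
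- S. Geulen, B. Vöcking, M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.
- O. Levy, A. Cohen, A. Cassel, Y. Mansour. Efficient rate optimal regret for adversarial contextual MDPs using online function approximation. *ICML*, 2023.
- O. Levy, A. Rosenberg, A. Cohen, Y. Mansour. Towards minimax optimal regret bounds for stochastic contextual MDPs. arXiv:2612.39355, 2026.
- H. Liu, C.-Y. Wei, J. Zimmert. Decision making in hybrid environments: a model aggregation approach. arXiv:2502.05974, 2025.
- H. Mao, S. Venkatakrishnan, M. Schwarzkopf, M. Alizadeh. Variance reduction for reinforcement learning in input-driven environments. *ICLR*, 2019.
- Z. Mhammedi, D. Foster, A. Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.
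- A. Modi, A. Tewari. No-regret exploration in contextual reinforcement learning. *UAI*, 2020.
- C. Pla, H. Richard, M. Abeille, V. Perchet. Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170, 2026.
- S. Sinclair et al. Hindsight learning for MDPs with exogenous inputs. *ICML*, 2023.
- Y. Tian, Y. Wang, T. Yu, S. Sra. Online learning in unknown Markov games. *ICML*, 2021.
- Y. Wang, K. Ji, M. Shi, S. Zou. Minimax optimal adversarial reinforcement learning. arXiv:2611.38536, 2026.
- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.
- T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.*, 2022.
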